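# Committee Scoring Rules: A Conditional Complexity Dichotomy for Decomposable Rules of Polynomial Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposable committee scoring rules include the weakly separable, representation-focused, top-$k$-counting, and OWA-based rules. We determine which decomposable rules of polynomial precision (for example, those with polynomially bounded integer scores) admit polynomial-time winner determination. Assuming a randomized, almost-everywhere form of the Exponential Time Hypothesis, such a rule is tractable if and only if each of its scoring functions is of one of two kinds. Either it is additive outside polynomially many committee positions, or it is constant outside polynomially many better positions and $D^{1-\Omega(1)}$ worse ones, where $D$ is the number of committees. We also give a sufficient condition for NP-hardness under randomized reductions, and a subexponential algorithm for the case where this condition fails for all large numbers of candidates. Examples show that neither decomposability nor polynomial precision can be dropped from the dichotomy.

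## 1 Introduction

Committee scoring rules were proposed by Elkind et al. [6] as a common framework for multiwinner elections with ranked ballots. Each voter evaluates a committee by the positions that its members hold in his or her ranking, and the committees with the largest total win. The framework covers rules for shortlisting, for diversity, and for proportional representation, and its rules differ sharply in how hard they are to compute. Winners under $k$-Borda are found by sorting, whereas the Chamberlin–Courant rule is NP-hard [15, 16].

Faliszewski, Skowron, Slinko, and Talmon [9] arranged these rules in a hierarchy according to the form of their scoring functions. Its largest named subclass consists of the *decomposable* rules, where a voter applies one single-winner scoring function to the best committee member, another to the second best, and so on. They linked several levels of the hierarchy to monotonicity axioms. On the computational side, they expected decomposable rules to be hard in general, but pointed to exceptions, such as the sum of SNTV and the Perfectionist rule. We ask for the complete list of exceptions.

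Our main result gives this list for rules of *polynomial precision*, that is, rules whose relevant score differences are not superpolynomially smaller than their range of scores. There are two sources of tractability. A scoring function may be *almost separable*: additive over the committee members, except on polynomially many committee positions. Or it may be *flat*: equal to some value except on polynomially many better positions and on a set of worse positions that is small, but possibly of exponential size. We show that these rules are polynomial-time computable. Under a randomized, almost-everywhere form of the Exponential Time Hypothesis, no other decomposable rule of polynomial precision is (Theorem 4.1). We assume neither convexity nor any relation between the scoring functions used for different election sizes.

Our second result locates NP-hardness, under randomized reductions (Theorem 4.2). The two thresholds differ, and a simple OWA-based rule lies between them. As consequences, under the same hypothesis we classify the top-$k$-counting rules whose counting functions do not depend on the number of candidates. We also show that if a rule's marginal scores are polynomially bounded and independent of the numbers of candidates and seats, then, unless NP = RP, it is tractable exactly when it is committee-enlargement monotone.

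The difficulty is that a reduction has to work for a scoring function about which we know almost nothing. Axiomatic arguments cancel unwanted effects by including every possible vote, but this takes exponentially many voters. We design probability distributions over votes in which the cancellation is exact and the remaining effect is large enough to survive sampling.

Section 2 fixes the model. Section 3 contains the algorithms, and Section 4 contains the classification and its consequences. Related work is reviewed in Section 5, and open problems are listed in Section 6.

## 2 Multiwinner Elections and Committee Scoring Rules

We write $[t]$ for $\{1,\dots,t\}$. Logarithms are to base 2.

### 2.1 Preliminaries

An election has a set $C$ of $m$ candidates and a list of $n$ votes, each a ranking of $C$. A committee is a set of $k$ candidates, where $1\le k<m$. We write $D=\binom mk$. The *position* of a committee in a vote is the increasing sequence $I=(i_1,\dots,i_k)$ of the ranks of its members, and $[m]_k$ is the set of all positions. A *committee scoring function* $f_{m,k}\colon[m]_k\to\mathbb R_+$ is a function that does not decrease when entries of $I$ decrease. A family $f=(f_{m,k})$ defines the rule $\mathcal R_f$, which selects the committees with the highest total score. When $m$ and $k$ are fixed we write $f$ for $f_{m,k}$, and $f_v(W)$ for the score of committee $W$ in vote $v$.

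**Definition 2.1** (Faliszewski et al. [9]). The rule $\mathcal R_f$ is *decomposable* if
$$f_{m,k}(i_1,\dots,i_k)=\sum_{t=1}^k\gamma^{(t)}_{m,k}(i_t)$$
for nonincreasing functions $\gamma^{(t)}_{m,k}\colon[m]\to\mathbb R_+$.

Throughout, the values $\gamma^{(t)}_{m,k}(i)$ are rational and computable in time polynomial in $m$. The rule is *OWA-based* if $\gamma^{(t)}_{m,k}=\lambda_t\gamma_{m,k}$ for nonnegative weights $\lambda_t$, which may depend on $m$ and $k$. It is *weakly separable* if all these weights are 1, and *separable* if, in addition, $\gamma_{m,k}$ does not depend on $k$. We use the Borda function $\beta_m(i)=m-i$ and the approval function $\alpha_p$, which is 1 for $i\le p$ and 0 otherwise.

In the problem $\mathcal R_f$-Score we are given an election, $k$, and a number $T$, and we ask if some committee has score at least $T$. Our algorithms find a winning committee, and our lower bounds hold for $\mathcal R_f$-Score, so all results apply to both tasks. Some lower bounds use the following assumption.

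**Exponential Time Hypothesis (ETH; randomized, almost-everywhere form).** There is $\delta>0$ with the following property. No randomized algorithm that runs in time $O(2^{\delta\nu})$ on 3-CNF formulas with $\nu$ clauses decides the satisfiability of all such formulas, with error probability at most $1/3$, for infinitely many $\nu$.

This strengthens the hypothesis of Impagliazzo, Paturi, and Zane [12]. We use the almost-everywhere form because a rule may be nontrivial only for a very sparse set of election sizes.

### 2.2 Basic Features of Decomposable Rules

Fix $m$, $k$, and a decomposable $f$. For $p\in[m-1]$, let $N_p(I)$ be the number of entries of $I$ that are at most $p$. The *table* of a pair $(p,j)$ is
$$(a,b,c,d)=(j,\;p-j,\;k-j,\;m-p-k+j).$$
If $N_p(I)=j$, then the top $p$ ranks hold $a$ members and $b$ nonmembers, and the other ranks hold $c$ members and $d$ nonmembers. We call $j$ *feasible* for $p$ if all four numbers are nonnegative. The number of positions with $N_p=j$, and their share of all positions, are
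$$H_p(j)=\binom{a+b}{a}\binom{c+d}{c},\qquad \pi(a,b,c,d)=\frac{\binom{a+b}{a}\binom{c+d}{c}}{\binom{a+b+c+d}{a+c}}.$$
We have
$$\frac{H_p(j+1)}{H_p(j)}=\frac{bc}{(a+1)(d+1)}.\tag{1}$$
This ratio decreases with $j$, so $H_p$ is unimodal, and $j$ is a mode exactly if
$$bc\le(a+1)(d+1)\quad\text{and}\quad ad\le(b+1)(c+1).\tag{2}$$
There are at most $m$ feasible values, so $\pi\ge1/m$ at a mode. The same bound holds for tables with a smaller total that satisfy (2).

A *step* is a pair $(p,t)$ such that $t-1$ and $t$ are feasible for $p$. Its *gain* is
$$w_p(t)=\gamma^{(t)}(p)-\gamma^{(t)}(p+1)\ge0.$$
This is what a committee earns when its $t$-th member moves from rank $p+1$ to rank $p$, passing a nonmember. Let $g_p(j)$ be the sum of the gains of the steps $(p,t)$ with $t\le j$. Since $i_t\le p$ is equivalent to $N_p(I)\ge t$, telescoping gives
$$f(I)=f(m-k+1,\dots,m)+\sum_{p=1}^{m-1}g_p(N_p(I)).\tag{3}$$

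A *kink* is a pair $(p,j)$ such that $j-1$, $j$, and $j+1$ are feasible and
$$\kappa_p(j)=w_p(j+1)-w_p(j)\neq0.$$
All entries of its table are positive. Its *size* is $H_p(j)$. Finally, let $\mathrm{rng}(f)=\max f-\min f$.

**Definition 2.2.** The function $f$ has *precision* $\varepsilon$ if every nonzero gain and every nonzero $|\kappa_p(j)|$ is at least $\varepsilon\cdot\mathrm{rng}(f)$. A rule has *polynomial precision* if there is a constant $\tau$ such that each $f_{m,k}$ has precision $m^{-\tau}$.

This holds whenever the scores are polynomially bounded integers. It also holds for $\alpha_p$-PAV and Harmonic Borda, which use the weights $\lambda_t=1/t$.

### 2.3 The Canteen Example

**Example 2.1.** A canteen offers $k$ out of $m$ dishes, and each guest accepts his or her top $p$ dishes. If guests come whenever some dish is acceptable, the canteen should use the function $\alpha_p(i_1)$, an approval variant of Chamberlin–Courant. If they come only when all dishes are acceptable, it should use $\alpha_p(i_k)$. For $p=k$ the latter is the Perfectionist rule [8], which is easy because only the guests' favorite menus get any points. We will see that both problems change their complexity as $p$ varies.

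## 3 Tractable Decomposable Rules

We now describe the two kinds of easy scoring functions and give one algorithm that handles both.

### 3.1 Almost Separable and Flat Functions

A function on $[m]_k$ is *additive* if it has the form $\sum_t\gamma(i_t)$ for some $\gamma\colon[m]\to\mathbb R$. Weakly separable functions and constants are additive. Let $\mathrm{dist}(f)$ be the least number of positions on which $f$ differs from an additive function.

**Definition 3.1.** Let $X,Y\ge1$. The function $f$ is *$X$-almost separable* if $\mathrm{dist}(f)\le X$. It is *$(X,Y)$-flat* if there is a value $z$ such that $f>z$ on at most $X$ positions and $f<z$ on at most $D/Y$ positions.

To use these notions we need a canonical additive approximation of $f$. For each $p$, fix a mode $\mu_p$ of $H_p$ and a *central step* $(p,\sigma_p)$ with $\sigma_p\in\{\mu_p,\mu_p+1\}$. Let $\bar w_p$ be its gain. Let $[\mathrm{lo}_p,\mathrm{hi}_p]$ be the maximal interval of feasible values that contains $\sigma_p-1$ and $\sigma_p$ and on which $g_p$ is affine.

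A position $I$ is *high* if $N_p(I)>\mathrm{hi}_p$ for some $p$, and *low* if $N_p(I)<\mathrm{lo}_p$ for some $p$. It is *regular* if it is neither. By (3), there is a constant $z_0$ such that all regular positions satisfy
$$f(I)=z_0+\sum_p\bar w_pN_p(I).\tag{4}$$
The right-hand side is additive, with $\gamma(i)=z_0/k+\sum_{p\ge i}\bar w_p$.

If $\mathrm{hi}_p$ is not the largest feasible value, then $(p,\mathrm{hi}_p)$ is a kink, which we call an *upper kink*. *Lower kinks* $(p,\mathrm{lo}_p)$ are defined symmetrically. We put
$$\mathrm{irr}(f)=\sum_p\ \sum_{j\notin[\mathrm{lo}_p,\mathrm{hi}_p]}H_p(j).$$
This number is computable in polynomial time and bounds the number of irregular positions.

**Lemma 3.1.** *The following hold.*

1. *For each step $(p,t)$ there are at least $\max\{H_p(t-1),H_p(t)\}/m^2$ disjoint pairs of positions on which the values of $f$ differ by exactly $w_p(t)$. For a central step, there are at least $D/m^3$ such pairs, and $H_p(\sigma_p)\ge D/m^3$.*
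2. *Every kink has size at most $m^2\,\mathrm{dist}(f)$.*
3. *If there are more than $X$ high (respectively, low) positions, then some upper (respectively, lower) kink has size greater than $X/m^2$. If there are more than $X$ irregular positions, then some kink does.*
4. $\mathrm{dist}(f)\le\mathrm{irr}(f)\le m^4\,\mathrm{dist}(f)$.

*Proof.* Take the pairs $(I,I')$ in which $I'$ results from $I$ by moving the $t$-th entry from $p+1$ to $p$. They are disjoint, and there are $\binom{p-1}{t-1}\binom{m-p-1}{k-t}$ of them. Each factor is at least $1/m$ times the corresponding factor of $H_p(t)$, and also of $H_p(t-1)$. For a central step, one of these two numbers is $H_p(\mu_p)\ge D/m$. Also, $H_p(t)$ is at least the number of pairs. This proves item 1.

Let $(p,j)$ be a kink. An additive function has the same difference, $\gamma(p)-\gamma(p+1)$, on all the pairs for the steps $(p,j)$ and $(p,j+1)$. These steps have different gains, so for one of them the additive function disagrees with $f$ in every pair. This proves item 2.

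The sum defining $\mathrm{irr}(f)$ has at most $m^2$ terms. By unimodality, each term is at most the size of the upper or lower kink on its side. This gives item 3 and, with item 2, the upper bound in item 4. The lower bound follows from (4). ∎

### 3.2 Computing Winning Committees

**Proposition 3.2.** *Suppose that $f$ is decomposable and is either $X$-almost separable or $(X,Y)$-flat with $Y\ge4nm^4$. Given an election with $n$ voters and the integer $X$, we can find a winning committee in time polynomial in $n$, $m$, and $X$.*

*Proof.* For any committee scoring function, we can list $L$ positions with the highest values in time polynomial in $L$ and $m$. We start with $(1,\dots,k)$ and repeatedly add a best unlisted position that arises from a listed one by increasing one entry by one. If every candidate has an individual score, then we can sort the candidates and list the $L$ committees with the highest sums in the same way. We distinguish two cases.

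**Case 1 ($\mathrm{irr}(f)\le2m^4X$).** We list the set $\mathcal L$ of committees whose position is irregular in some vote. It has at most $n\cdot\mathrm{irr}(f)$ elements. By (4), the score of any other committee is a sum of individual scores of its members. The $|\mathcal L|+1$ committees with the highest such sums include a best committee outside $\mathcal L$, if there is one. We evaluate both lists under $f$ and output a best entry.

**Case 2 ($\mathrm{irr}(f)>2m^4X$).** By Lemma 3.1 we have $\mathrm{dist}(f)>2X$, so $f$ is $(X,Y)$-flat for some value $z$. Since $\mathrm{dist}(f)\le X+D/Y$, we get $X<D/Y$. Hence $f\ne z$ on fewer than $2D/Y\le D/(2nm^4)$ positions. It follows that $\mathrm{irr}(f)<D/(2n)$. It also follows, by item 1 of the lemma, that every $\bar w_p$ is zero. So $f$ is constant on the regular positions. These form more than half of all positions, so the constant is $z$.

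For a uniformly random committee, the expected number of pairs $(v,p)$ for which $N_p$ in vote $v$ lies outside $[\mathrm{lo}_p,\mathrm{hi}_p]$ is $n\cdot\mathrm{irr}(f)/D<1$. We decide the membership of the candidates one at a time, never increasing the conditional expectation. Each conditional expectation is a sum of polynomially many hypergeometric probabilities. We obtain a committee that is regular in all votes and so has score $nz$.

A better committee must get more than $z$ from some voter, and so must occupy one of the $X$ best positions in that vote. We list these at most $nX$ committees and output a best committee found. ∎

Flatness covers rules that are far from separable.

**Example 3.1.** Suppose the canteen uses $\alpha_p(i_1)$ with $p=m-\lfloor\sqrt{mk}\rfloor$, and let $r=\min\{k,m-k\}$. The share of positions with value 0 is at most $(r/m)^{r/2}$. Indeed, for $k\le m/2$ it is at most $((m-p)/m)^k$, and for $k>m/2$ it is at most $(r/m)^p$ with $p\ge r/2$. Since $D\le(em/r)^r\le(m/r)^{5r/2}$, the function is $(1,D^{1/5})$-flat. By Theorem 4.1 below, the rule is polynomial-time computable. Yet for $m=4k$ it has a kink $(2k,1)$ of exponential size, so its distance from the additive functions is exponential.

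## 4 Complexity of Decomposable Rules

We now show that, at polynomial precision and under ETH, there are no further tractable cases.

**Theorem 4.1.** *Let $\mathcal R_f$ be decomposable, and consider the following condition.*

$(\ast)$ *There is a positive integer $\ell$ such that each $f_{m,k}$ is $m^\ell$-almost separable or $(m^\ell,D^{1/\ell})$-flat.*

*If $(\ast)$ holds, then a winning committee can be found in deterministic polynomial time. If $(\ast)$ fails and the rule has polynomial precision, then, under ETH, $\mathcal R_f$-Score has no polynomial-time algorithm, even a randomized one.*

For the second theorem, call $f_{m,k}$ *$(\varepsilon,\ell)$-rich* if it is neither $2^{m^\varepsilon}$-almost separable nor $(2^{m^\varepsilon},m^\ell)$-flat.

**Theorem 4.2.** *Let $\mathcal R_f$ be decomposable.*

1. *Suppose that the rule has polynomial precision and that, for some $\varepsilon>0$ and $\ell\ge1$, every sufficiently large $m$ has a $k$ for which $f_{m,k}$ is $(\varepsilon,\ell)$-rich. Then $\mathcal R_f$-Score is NP-hard under randomized reductions.*
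2. *Suppose that, for all $\varepsilon>0$ and $\ell\ge1$, only finitely many $f_{m,k}$ are $(\varepsilon,\ell)$-rich. Then, for every $\varepsilon>0$, a winning committee can be found in time $2^{O((nm)^\varepsilon)}$.*

Randomized reductions here run in polynomial time with bounded error, so in the first case a polynomial-time algorithm would give NP = RP. We develop the reduction first and prove both theorems in Section 4.2.

### 4.1 Gadgets and Lotteries

A kink with table $(a,b,c,d)$ has two *boxes*, $(r,s)=(a,b)$ and $(r,s)=(c,d)$. The size of the kink is the product of the two numbers $\binom{r+s}{r}$.

**Definition 4.1.** A *gadget* for $f_{m,k}$ consists of:

- a kink, with value $\kappa$, and one of its boxes $(r,s)$;
- a step with positive gain $w$, whose table we denote by $(a,b,c,d)$;
- integers $0\le a_0\le\min\{a-1,\,k-r\}$ and $0\le d_0\le\min\{d-1,\,m-k-s\}$.

Its *hit probability*, *capacity*, and *cost* are, respectively,
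$$h=\pi(a-a_0,b,c,d-d_0),\qquad \Gamma=\binom{r+s}{r},\qquad K=\frac{m\cdot\mathrm{rng}(f)^2}{w\,h\,|\kappa|}\ge m.$$

For each $m$ there are polynomially many gadgets, and we can list them with their costs in time polynomial in $m$.

Fix a gadget and rescale $f$ so that its values span $[0,1]$. Partition the candidates into sets $A$, $F$, and $B$ of sizes $k-r$, $r+s$, and $m-k-s$. Let
$$\mathcal S=\{W: |W|=k,\ A\subseteq W\subseteq A\cup F\}.$$
A *lottery* is a probability distribution over votes. Its *value* at a committee is the expected score of that committee. We use the step to confine the winners to $\mathcal S$, and the kink to encode a graph on $F$.

**Lemma 4.3.** *There is an efficiently samplable lottery whose value $\Phi_1$ is constant on $\mathcal S$ and is smaller by at least $\eta=wh/(2m^4)$ at every other committee.*

*Proof.* Let $(p,t)$ be the step. Fix $A_0\subseteq A$ and $B_0\subseteq B$ of sizes $a_0$ and $d_0$. Let $\Omega$ be the set of votes that rank $A_0$ on the top $a_0$ ranks and $B_0$ on the bottom $d_0$ ranks. Give the candidates in $A$, $F$, and $B$ *levels* 2, 1, and 0. For $v\in\Omega$, let
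$$\omega(v)=\sum_{x\in C}\mathrm{level}(x)\,\bigl(m+1-\mathrm{rank}_v(x)\bigr)\in[1,2m^2],$$
and let $\omega(v)=0$ for all other votes. The lottery chooses $v$ with probability $\omega(v)/Z$, where $Z\le2m^2|\Omega|$ is the normalizing constant. We can draw from it by rejection sampling. It is invariant under permutations of $F$, so $\Phi_1$ is constant on $\mathcal S$.

Take a committee $W$ and candidates $x\in W$ and $y\notin W$ with $\mathrm{level}(x)>\mathrm{level}(y)$. Let $W'=(W\setminus\{x\})\cup\{y\}$, and let $v'$ denote $v$ with $x$ and $y$ exchanged. Pairing $v$ with $v'$ gives
$$\Phi_1(W)-\Phi_1(W')=\frac1Z\sum_{v:\ x\succ_v y}\bigl(\omega(v)-\omega(v')\bigr)\bigl(f_v(W)-f_v(W')\bigr).$$
The second factor is nonnegative by monotonicity. If $v\in\Omega$, then the first factor is at least 1, whether or not $v'\in\Omega$. If $v\notin\Omega$, then $v'\notin\Omega$ and the first factor is 0. To see this, note that $x\notin B_0$ and $y\notin A_0$. So a vote in $\Omega$ can rank $y$ above $x$ only if both lie outside $A_0\cup B_0$, and then exchanging them keeps the vote in $\Omega$. We conclude that $\Phi_1(W)\ge\Phi_1(W')$.

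Now suppose that $W\in\mathcal S$, and draw $v$ uniformly from $\Omega$. With probability $h$, exactly $t$ members of $W$ are on the top $p$ ranks. Condition on this event. The top $p$ ranks then contain $A_0$ and a uniformly random set of $a-a_0\ge1$ other members. Independently, the remaining ranks contain $B_0$ and a uniformly random set of $d-d_0\ge1$ other nonmembers. So, with conditional probability at least $1/m^2$, candidate $x$ is on the top $p$ ranks and $y$ is not. In that case, passing from $W$ to $W'$ lowers $N_p$ from $t$ to $t-1$ and raises no other count. By (3), it loses at least $w$. Therefore
$$\Phi_1(W)-\Phi_1(W')\ge\frac{|\Omega|}{Z}\cdot\frac{h}{m^2}\cdot w\ge\eta.$$

Any committee outside $\mathcal S$ can be turned into one in $\mathcal S$ by repeatedly replacing a member with a nonmember of higher level. No replacement lowers $\Phi_1$, and the last one raises it by at least $\eta$. ∎

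Let $G$ be a graph with vertex set $F$, and put $q=r+s$. For $W\in\mathcal S$, let $e(W)$ be the number of edges inside $W\cap F$ if $r\le s$, and inside $F\setminus W$ otherwise.

**Lemma 4.4.** *There is an efficiently samplable lottery whose value on $\mathcal S$ is*
$$\Phi_2(W)=\mathrm{const}+\frac{|\kappa|}{3q(q-1)}\,e(W).$$

*Proof.* Let $(p,j)$ be the kink, with table $(a,b,c,d)$. Fix $\hat a\in A$, $\hat b\in B$, and an order $Q$ of $(A\cup B)\setminus\{\hat a,\hat b\}$. Let $\theta\colon F\times F\to[0,1]$ be a function that we choose later.

Suppose first that the box is $(c,d)$, so that $|A|=a$ and $|B|=b$. Draw a uniformly random order of $F$. Call its first two elements $x$ and $y$, and call the rest $P$. With equal probabilities, output one of the votes
$$Q\succ x\succ\{\hat a,y\}\succ\hat b\succ P,\qquad\qquad Q\succ\hat b\succ\{\hat a,y\}\succ x\succ P.$$
The pair in braces occupies ranks $p$ and $p+1$. We put $\hat a$ above $y$ with probability $\theta(x,y)$ in the first vote, and with probability $1-\theta(x,y)$ in the second.

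For $\theta\equiv0$ the lottery is invariant under permutations of $F$, so its value is constant on $\mathcal S$. Now fix $W\in\mathcal S$. If $y\in W$, then the order within the braces does not matter. If $y\notin W$, then putting $\hat a$ above $y$ earns $w_p(j+\mathbf 1[x\in W])$ in the first vote and $w_p(j)$ in the second. The difference is $\kappa\cdot\mathbf 1[x\in W]$. Thus the value on $\mathcal S$ is
$$\mathrm{const}+\frac{\kappa}{2q(q-1)}\sum_{x\in W\cap F}\ \sum_{y\in F\setminus W}\theta(x,y).\tag{5}$$

If the box is $(a,b)$, then $|A|=c$ and $|B|=d$. We reverse the two displayed votes, and order the pair in braces with the same probabilities as before. This pair again occupies ranks $p$ and $p+1$. The two earnings become $w_p(j+1-\mathbf 1[x\in W])$ and $w_p(j+1)$, so (5) holds with $-\kappa$ in place of $\kappa$. Replacing $\theta$ with $1-\theta$ changes the sign of the double sum, up to a constant. Hence, for either box, we can realize (5) with $|\kappa|$ in place of $\kappa$.

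If $r\le s$, we take
$$\theta(x,y)=\tfrac13\bigl(\deg(x)/s+1-\mathbf 1[xy\text{ is an edge}]\bigr)\in[0,1].$$
If $r>s$, we use $\deg(y)/r$ instead of $\deg(x)/s$. In both cases the double sum equals $(rs+2e(W))/3$. ∎

**Proposition 4.5.** *Given a gadget of cost $K$ with box $(r,s)$, and a graph $G$ on $r+s$ vertices, we can construct an instance of $\mathcal R_f$-Score in randomized time $K^{O(1)}$ such that, with probability at least $9/10$, it is a yes-instance if and only if $G$ has a clique of size $\min\{r,s\}$.*

*Proof.* We use the second lottery with probability $\eta/2$ and the first one otherwise. Let $\Phi$ be the value of this mixture. On $\mathcal S$ we have $\Phi(W)=\mathrm{const}+\xi\,e(W)$, where
$$\xi=\frac{\eta|\kappa|}{6q(q-1)}\ge\frac1{12K^6}.$$
Compared with any committee in $\mathcal S$, a committee outside $\mathcal S$ loses at least $(1-\eta/2)\eta\ge\eta/2$ from the first lottery. It wins at most $\eta/2$ from the second. So its value is no greater.

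We draw $n=O(m/\xi^2)$ votes independently. By Hoeffding's inequality and a union bound over the at most $2^m$ committees, with probability at least $19/20$ every committee's average score is within $\xi/5$ of its value. Sampling with fair coins in bounded time adds an error probability that we can keep below $1/20$.

Fix $W_0\in\mathcal S$, let $E=\binom{\min\{r,s\}}2$, and set
$$T=\mathrm{score}(W_0)+n\xi\bigl(E-e(W_0)-\tfrac12\bigr).$$
If $G$ has the clique, then some committee has value $\Phi(W_0)+\xi(E-e(W_0))$, and its score exceeds $T$. Otherwise every committee has value at most $\Phi(W_0)+\xi(E-1-e(W_0))$, and its score is below $T$. ∎

If $\Gamma\ge m^3$, then $\min\{r,s\}\ge3$. In that case Lemma A.1 in the appendix turns any 3-CNF formula with at most $(\log\Gamma)/21$ clauses into a graph as in Proposition 4.5. We get two hardness criteria.

**Lemma 4.6.** *Let $\mathcal R_f$ be decomposable.*

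1. *If for every $L$ there is a gadget with $\Gamma\ge K^L$, then, under ETH, $\mathcal R_f$-Score has no randomized polynomial-time algorithm.*
2. *If for some $\varepsilon>0$ every sufficiently large even $m$ has a gadget with $K=m^{O(1)}$ and $\Gamma\ge2^{m^\varepsilon}$, then $\mathcal R_f$-Score is NP-hard under randomized reductions.*

*Proof.* For item 2, given a formula with $\nu$ clauses, we take an even $m\ge(21\nu)^{1/\varepsilon}$ that is large enough and polynomial in $\nu$. We find the gadget by exhaustive search, and apply Lemma A.1 and Proposition 4.5.

For item 1, suppose that such an algorithm exists, and let $\delta,\delta'>0$. Given a formula with $\nu$ clauses, we search all $m\le2^{\delta'\nu}$ for a gadget with $K\le2^{\delta'\nu}$ and $\Gamma\ge\max\{2^{21\nu},m^3\}$. If we find one, we decide the formula using the reduction and the algorithm. This takes time $2^{O(\delta'\nu)}\mathrm{poly}(\nu)$, which is $O(2^{\delta\nu})$ if $\delta'$ is small enough.

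A gadget with $\Gamma\ge K^L$ and $L\ge\max\{21,42/\delta'\}$ meets the requirements for $\nu=\lfloor(\log\Gamma)/21\rfloor$, because $K\le2^{21(\nu+1)/L}\le2^{\delta'\nu}$. Since $\Gamma\ge2^L$ and $L$ is arbitrary, the procedure is correct for infinitely many $\nu$. As $\delta$ was arbitrary, this contradicts ETH. ∎

### 4.2 Existence of Gadgets

The next lemma shows that when neither condition of Definition 3.1 holds, a good gadget exists.

**Lemma 4.7.** *If a decomposable $f_{m,k}$ is neither $X$-almost separable nor $(X,Y)$-flat, then it has a gadget that satisfies one of the following:*

$$\text{(i)}\quad\Gamma^2\ge\frac X{m^2}\ \text{ and }\ h\ge\frac1{m^3};\qquad\qquad\text{(ii)}\quad\Gamma^2\ge\frac D{m^2Y}\ \text{ and }\ h\ge\frac1{m^2Y}.$$

*Proof.* For any kink we use the box of larger capacity, so $\Gamma^2$ is at least the size of the kink.

**Case 1 (some $\bar w_p$ is positive).** By (4), more than $X$ positions are irregular. By Lemma 3.1, some kink has size greater than $X/m^2$. We combine it with the central step $(p,\sigma_p)$ and $a_0=d_0=0$. Then $h=H_p(\sigma_p)/D\ge m^{-3}$, which gives (i).

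In the remaining cases all $\bar w_p$ are zero, so $f=z_0$ on the regular positions. Each $g_p$ is nondecreasing. Hence positions with $f>z_0$ are high, and positions with $f<z_0$ are low. Since $f$ is not $(X,Y)$-flat, one of the next two cases applies.

**Case 2 (more than $D/Y$ positions are low).** Some lower kink $(p,j)$ has size greater than $D/(m^2Y)$. The step $(p,j)$ has gain different from $\bar w_p=0$, and so its gain is positive. With $a_0=d_0=0$ we get $h=H_p(j)/D$, which gives (ii).

**Case 3 (more than $X$ positions are high).** Some upper kink $(p,j)$ has size greater than $X/m^2$. Let $(a,b,c,d)$ be its table. The step $(p,j+1)$ has positive gain and table $(a+1,b-1,c-1,d+1)$. A uniformly random vote may be very unlikely to hit this step. We use $a_0$ or $d_0$ to move the mode to it.

Since $j\ge\mu_p$, equation (1) gives $bc\le(a+1)(d+1)$. Suppose that the chosen box is $(a,b)$. Let $d'$ be the least nonnegative integer with $bc\le(a+1)(d'+1)$, so that $d'\le d$. We set $a_0=0$ and $d_0=d-d'$. This is allowed because $m-k-s=d$.

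We have $(a+1)d'<bc$, by minimality or, for $d'=0$, because $bc\ge1$. So the table $(a,b,c,d')$ satisfies (2), and $\pi(a,b,c,d')\ge1/m$. By (1),
$$h=\pi(a+1,b-1,c-1,d'+1)=\pi(a,b,c,d')\cdot\frac{bc}{(a+1)(d'+1)}\ge\frac1{m^3}.$$
If the chosen box is $(c,d)$, we exchange the roles of $a$ and $d$. That is, we define $a'$ analogously and set $a_0=a-a'$ and $d_0=0$, which is allowed because $k-r=a$. In both cases we get (i). ∎

*Proof of Theorem 4.1.* Suppose that $(\ast)$ holds. If $D^{1/\ell}<4nm^4$, then there are polynomially many committees and we try them all. Otherwise we apply Proposition 3.2 with $X=m^\ell$.

Suppose that $(\ast)$ fails, and fix $\ell>3$. Some $f_{m,k}$ is neither $m^\ell$-almost separable nor $(m^\ell,D^{1/\ell})$-flat. In particular $D>m^\ell$, so $D^{1/\ell}>m$. We apply Lemma 4.7, and put $M=m$ in case (i) and $M=D^{1/\ell}$ in case (ii). In both cases
$$M\ge m,\qquad\Gamma^2\ge M^{\ell-3},\qquad h\ge M^{-3}.$$
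This $f_{m,k}$ has precision $m^{-\tau}$, so $K\le m^{2\tau+1}/h\le M^{2\tau+4}$. Therefore
$$\Gamma\ge K^{(\ell-3)/(4\tau+8)}.$$
Since $\ell$ is arbitrary, item 1 of Lemma 4.6 applies. ∎

This proof uses the precision bound for only one violating pair $(m,k)$ for each $\ell$. We rely on this in Corollary 4.8.

*Proof of Theorem 4.2.* For item 1, we apply Lemma 4.7 with $X=2^{m^\varepsilon}$ and $Y=m^\ell$. Since $D>X$, both of its cases give $\Gamma^2\ge2^{m^\varepsilon}/m^{\ell+2}$ and $h\ge m^{-\ell-3}$. Thus $K\le m^{2\tau+\ell+4}$, and $\Gamma\ge2^{m^{\varepsilon/2}}$ for large $m$. Item 2 of Lemma 4.6 applies.

For item 2, fix a rational $\varepsilon>0$ and an integer $\ell\ge4+1/\varepsilon$. The finitely many rich functions are handled by exhaustive search. For the others, if $4nm^4\le m^\ell$, we apply Proposition 3.2 with $X=2^{\lceil m^\varepsilon\rceil}$. Otherwise $m\le(4n)^\varepsilon$, and we try all committees. ∎

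**Example 4.1.** Suppose the canteen uses $\alpha_{k+q}(i_k)$ with $q=\lceil\log m\rceil$. This function is $m^q$-almost separable, so Proposition 3.2 finds a winner in quasipolynomial time. The rule is therefore not NP-hard unless all of NP has quasipolynomial algorithms. However, for $m=3k$ the kink $(k+q,k-1)$ has superpolynomial size. Moreover, the function is 0 on most positions and 1 on superpolynomially many. So $(\ast)$ fails and, under ETH, the rule is not polynomial-time computable.

### 4.3 Consequences for the Hierarchy

A *top-$k$-counting* rule has $f_{m,k}(I)=\varphi(N_k(I))$ for a nondecreasing *counting function* $\varphi$ on $\{0,\dots,k\}$. Such rules are OWA-based [8]. The following corollary needs no precision assumption. Its algorithmic direction goes back to Faliszewski et al. [8].

**Corollary 4.8.** *Consider a top-$k$-counting rule whose counting functions $\varphi_k$ do not depend on $m$. Under ETH, it is polynomial-time computable if and only if there is a constant $q$ such that each $\varphi_k$ is affine on $\{0,\dots,k-q\}$.*

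*Proof.* If $q$ exists, then $\mathrm{dist}(f)\le\sum_{i<q}\binom ki\binom{m-k}i\le m^{2q}$, so $(\ast)$ holds.

Otherwise, for each $\ell$ there are $k$ and $j$, with $i=k-j\ge\ell+3$, such that $(k,j)$ is a kink for all $m\ge2k$. Fix them and let $m$ grow. For large $m$, the function has precision $1/m$, and Lemma 3.1 gives $\mathrm{dist}(f)\ge\binom{m-k}i/m^2>m^\ell$. More than half of the positions have the minimum value $\varphi_k(0)$. At least $\binom{m-k}{i-1}>m^\ell$ positions have the larger value $\varphi_k(j+1)$. So $f_{m,k}$ is not $(m^\ell,D^{1/\ell})$-flat either, and the proof of Theorem 4.1 applies with $\tau=1$. ∎

A rule is *committee-enlargement monotone* if each winning committee of size $k$ is contained in one of size $k+1$, and each winning committee of size $k+1$ contains one of size $k$. Faliszewski et al. [9] proved that a committee scoring rule has this property if and only if it is separable. They also proved that a rule determines its scoring functions up to affine transformations.

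**Corollary 4.9.** *Consider a decomposable rule whose gains $w_p(t)$ do not depend on $m$ or $k$ and are bounded by a polynomial in $p$. Either the rule is separable, or $\mathcal R_f$-Score is NP-hard under randomized reductions. Thus, unless NP = RP, the rule is polynomial-time computable if and only if it is committee-enlargement monotone.*

*Proof.* If no $w_p(t)$ depends on $t$, then (3) shows that the rule is separable, with $\gamma(i)=\sum_{p=i}^{m-1}w_p(1)$. Otherwise some fixed $(p,j)$ is a kink for all large $m=2k$. Its box $(c,d)$ has capacity at least $2^{k-p}$. Some step $(p,t)$ has positive gain, and for $a_0=d_0=0$ its hit probability tends to $\binom pt2^{-p}$. The cost is polynomial in $m$, so item 2 of Lemma 4.6 applies. The last claim follows from the two results of [9] quoted above and from Theorem 4.1. ∎

The next corollary covers the arithmetic, geometric, and Hurwicz weights, whose complexity for Borda scores was left open by Skowron et al. [17, Table 1].

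**Corollary 4.10.** *Consider an OWA-based rule with Borda scores and weights $(\lambda_1,\dots,\lambda_k)$ that do not depend on $m$. If there is a constant $\tau$ such that $\max_t\lambda_t-\min_t\lambda_t\ge k^{-\tau}\max_t\lambda_t>0$ for all large $k$, then $\mathcal R_f$-Score is NP-hard under randomized reductions.*

*Proof.* Let $m=2k$, and let $\lambda_t$ be the largest weight. The gain of each step $(p,i)$ is $\lambda_i$, so $\mathrm{rng}(f)\le k^2\lambda_t$. For some $j$ we have $|\lambda_{j+1}-\lambda_j|\ge k^{-\tau-1}\lambda_t$. The kink $(2j,j)$ has table $(j,j,k-j,k-j)$, so one of its boxes has capacity at least $2^{k/2}$. The table of the step $(2t-1,t)$ satisfies (2), so $h\ge1/m$ for $a_0=d_0=0$. Item 2 of Lemma 4.6 applies. ∎

### 4.4 Beyond Polynomial Precision and Decomposable Rules

Without either of our two restrictions on the rule, condition $(\ast)$ is no longer necessary for tractability.

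**Example 4.2.** Let $f(I)=2^m\alpha_k(i_k)+\alpha_k(i_1)$. This decomposable rule has a kink $(k,1)$, and it fails $(\ast)$ by the counting argument in Corollary 4.8. Yet it is tractable. If $n<2^m$, then every winning committee consists of the top $k$ candidates of some voter. Otherwise exhaustive search takes polynomial time.

**Example 4.3.** Take an explicit binary code of length $k=m/2$, with constant rate and relative distance [13]. Encode its $i$-th bit by choosing rank $2i-1$ or $2i$. This gives an efficiently recognizable family $\mathcal C\subseteq[m]_k$ with $2^{\Omega(m)}\le|\mathcal C|\le2^{m/2}$, whose members are pairwise more than $\varepsilon m$ swaps apart for some constant $\varepsilon>0$. For these $m$ and $k$, let
$$f(I)=2\sum_t\beta_m(i_t)+\mathbf 1[I\notin\mathcal C],$$
and use $k$-Borda for all other sizes. This is a committee scoring rule with polynomially bounded integer scores.

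At least $D/4$ disjoint pairs of positions differ only by replacing rank 2 with rank 1. On $|\mathcal C|$ of them $f$ increases by 1 or 3, and on the others it increases by 2. Hence $(\ast)$ fails.

To find a winner, list the $n+1$ committees with the highest Borda scores, breaking ties by a small perturbation of the candidates' scores. Each lies within $\log(n+1)$ swaps of the best one, since undoing any nonempty subset of its swaps gives a better committee. If $2\log(n+1)\le\varepsilon m$, then each voter places at most one listed committee on a position in $\mathcal C$. So some listed committee gets the extra point from every voter, and the list contains a winner. Otherwise $D\le(n+1)^{2/\varepsilon}$, and we try all committees.

## 5 Related Work

The hardness of Chamberlin–Courant is due to Procaccia et al. [16] for approval scores and to Lu and Boutilier [15] for Borda scores. Aziz et al. [2] and Skowron et al. [17] proved hardness for PAV. The latter paper also covers all nonincreasing, nonconstant OWA weights with approval utilities, and several families with Borda utilities. In the approval model the input determines how many candidates a voter approves. In our model this number is part of the rule, and Examples 3.1 and 4.1 show that its value matters.

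The closest work is that of Faliszewski et al. [8] on top-$k$-counting rules. They proved NP-hardness for broad families of convex and of concave counting functions. They also gave a polynomial-time algorithm for counting functions that are linear except on their last few arguments, and Case 1 of Proposition 3.2 extends this idea. That many voters can be covered greedily when approval sets are large is familiar from approximation algorithms for Chamberlin–Courant [18]. Bredereck et al. [4] related tractability to the robustness of winning committees. We know of no earlier necessary and sufficient condition for tractability of OWA-based or decomposable rules on unrestricted ranked ballots.

Our lotteries are inspired by the symmetric, exponentially large elections used in [9], where score differences under single swaps also play the central role. We use several standard tools: sparse approximation of distributions by sampling [1], the method of conditional expectations [7], listing the best solutions of an optimization problem [14], and grouping clauses to obtain clique instances [5]. For single-winner scoring rules, dichotomies are known for manipulation [11] and for possible winners [3]. Characterizing polynomial time under a hypothesis stronger than P ≠ NP follows the example of Grohe [10].

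## 6 Conclusion

Under a randomized, almost-everywhere form of ETH, a decomposable rule of polynomial precision is tractable exactly when its scoring functions are almost separable or flat, with the bounds in $(\ast)$. So the easy rules are the weakly separable ones modified on a few positions, and those that give almost all committees the same score.

Several questions remain. Our reductions sample their voters, and we do not know how to make them deterministic. Theorem 4.2 leaves out rules that are rich for infinitely many, but not all large, numbers of candidates. Finally, Section 4.4 shows that a classification for arbitrary precision, or for all committee scoring rules, must include further tractable cases.

## A Appendix

We need the clause-grouping reduction (cf. [5]) for a prescribed number of vertices and a prescribed clique size. Since $\binom{r+s}r$ is symmetric, we may assume that $r\le s$.

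**Lemma A.1.** *Let $3\le r\le s$. Given a 3-CNF formula with at most $\frac1{21}\log\binom{r+s}r$ clauses, we can construct, in time polynomial in $r+s$, a graph on exactly $r+s$ vertices that has a clique of size $r$ if and only if the formula is satisfiable.*

*Proof.* Let $b$ be the positive integer with $3^{b-1}\le s/r<3^b$, and let $g=\lfloor r/3\rfloor\ge r/5$. Then
$$\binom{r+s}r\le\Bigl(\frac{2es}r\Bigr)^r\le18^{br}\le2^{21bg}.$$
So the formula has at most $bg$ clauses. Repeating clauses if needed, we split them into $g$ groups of $b$ clauses.

For each group, we create a vertex for each noncontradictory choice of one literal from each of its clauses. We join two vertices from different groups if their choices are compatible. This graph has at most $g3^b\le s$ vertices, and it has a clique of size $g$ exactly if the formula is satisfiable. We add $r-g$ vertices adjacent to each other and to all earlier vertices, and then add isolated vertices until there are $r+s$ in total. ∎
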